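# A Parity Analysis of Random Fourier Features: Better than the Gaussian Kernel, a Second Phase Transition, and the Corresponding Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

This article asks whether random Fourier feature (RFF) regression can be statistically better than the Gaussian kernel regression that it approximates. It can, by a polynomial factor in the sample size $n$, even when bandwidth and ridge are optimally tuned. For Gaussian data in $\mathbb R^p$ with a general covariance and homogeneous multilinear targets, we determine the sample complexity of both methods up to a factor $n^{o(1)}$. The kernel pays for the effective dimensions of both its even and its odd part, while sine–cosine features pay only for the part with the parity of the target. The ratio of the two complexities is at most $p$, and this exponent is sharp: for every odd $k\ge3$ there is a quadratic target that RFFs learn from $p^{2/k}$ samples, while ridge regression with any scale mixture of Gaussian kernels needs $p$. Between the two thresholds, the *optimally tuned* test error has a phase transition when the number of frequencies $N$ reaches $n$, which is twice the interpolation threshold. Without noise, it jumps there from zero to the error of the null predictor.

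## 1 Introduction

A regression model with $N$ random features is usually regarded as a cheap substitute for its $N\to\infty$ limit. For random Fourier features [2], that limit is Gaussian kernel ridge regression. High-dimensional analyses support this view: once the ridge is tuned, the test error decreases with $N$ and infinite width is optimal [3, 4]. The RFF experiments of Liao, Couillet and Mahoney [1] show the same trend.

The theory in [1], however, has a feature that models with a single activation lack. At frequency scale (inverse bandwidth) $\omega$, the Gaussian kernel matrix splits as $\mathbf K=\mathbf K_{\cos}+\mathbf K_{\sin}$, with
$$[\mathbf K_{\cos}]_{ij}=e^{-\frac{\omega^2}2(\|\mathbf x_i\|^2+\|\mathbf x_j\|^2)}\cosh(\omega^2\mathbf x_i^{\sf T}\mathbf x_j),\qquad [\mathbf K_{\sin}]_{ij}=e^{-\frac{\omega^2}2(\|\mathbf x_i\|^2+\|\mathbf x_j\|^2)}\sinh(\omega^2\mathbf x_i^{\sf T}\mathbf x_j).$$
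For $n,p,N$ large and comparable, they show that the RFF resolvent is equivalent to
$$\bar{\mathbf Q}=\Big(\frac Nn\Big(\frac{\mathbf K_{\cos}}{1+\delta_{\cos}}+\frac{\mathbf K_{\sin}}{1+\delta_{\sin}}\Big)+\lambda\mathbf I_n\Big)^{-1},\qquad \delta_\sigma=\frac1n\operatorname{tr}\mathbf K_\sigma\bar{\mathbf Q},\quad\sigma\in\{\cos,\sin\}.\tag{1}$$
A single $\delta$ would only rescale the ridge. Two of them change the *shape* of the kernel. This article asks whether that change can be an advantage that no tuning of the Gaussian kernel reproduces, and how large the advantage can be.

### 1.1 Warm-up: Nuisance Covariates and the Two $\delta$'s

The following example serves as motivation only. Let $g_0,\dots,g_q$ be independent standard Gaussians, and let $y$ be $g_0$ plus noise of variance $\tau^2$. Run ridge regression on $(\eta g_0,g_1,\dots,g_q)$, with $\eta$ very small and $q/n\to r$. A ridge small enough to fit the weak covariate leaves the $q$ nuisance covariates essentially unpenalized. If $r<1$, we get least squares, with excess error $\tau^2r/(1-r)$. If $r>1$, the nuisance covariates interpolate the labels by themselves, and no ridge recovers $g_0$.

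For centrally symmetric data and an even target, every odd function is such a nuisance. The Gaussian kernel contains all odd monomials, and more than $n$ of them may outweigh the target. The RFF model contains only $N$ odd functions. In (1), the degrees of freedom spent on the odd part are
$$\frac Nn\operatorname{tr}\frac{\mathbf K_{\sin}\bar{\mathbf Q}}{1+\delta_{\sin}}=\frac{N\delta_{\sin}}{1+\delta_{\sin}}<N,$$
however large $\mathbf K_{\sin}$ is. One therefore expects finite width to help as long as $N<n$. The relevant ridges tend to zero polynomially, outside the range of (1), so our proofs do not use (1).

### 1.2 Our Main Contributions

1. We determine the sample complexity of tuned RFF regression and of tuned Gaussian kernel regression for a general data covariance (Theorem 1). The kernel lower bound holds simultaneously for all Gaussian scale mixtures, even if they are selected with knowledge of the target.
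2. Between the two thresholds, we prove a phase transition at $N=n$ that tuning does not remove (Theorem 2). For quadratic targets we compute the limiting tuned error. It *increases* with $N/n$ until it reaches the error of the null predictor.
3. We show that the gain can reach $p^{1-\epsilon}$ for any $\epsilon>0$, matching the upper bound $p$ of Theorem 1. We also give one problem on which three implementations of the same kernel need $d^2$, $d^{5/2}$ and $d^3$ samples, where $d$ is a latent dimension (Theorem 3).

### 1.3 Related Work

**Random features and limiting kernels.** Sufficiently many random features match kernel regression [7, 8], and for Gaussian features finite width acts on the mean predictor as an additional ridge [5]. Simon et al. [4] prove that the tuned error decreases with $N$ for every task, using a risk estimate derived under a Gaussian universality ansatz. That estimate is justified in [6] under concentration assumptions. Our results show that standard RFFs can lie outside this class, even on Gaussian data. Kim [9] constructs special feature maps whose $O(1/N)$ corrections to the error have either sign. The two usual RFF maps differ by a bounded factor in the variance of kernel approximation away from the diagonal [10]. We know of no earlier polynomial separation in sample size between them, or between RFFs and their tuned kernel.

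**Kernels on anisotropic data.** Products of covariance eigenvalues are known to govern the spectra and learning curves of inner-product kernels, for spiked [12] and power-law [13, 14] data. Our kernel threshold agrees with this picture. The comparison made here requires it for a general covariance and uniformly over bandwidths, including the flat limit [15].

**Multiple descent.** Meng, Yao and Cao [11] show that concatenating two families of random features of very different scales creates an additional error peak. This is the closest precedent for the location $N=n$. Here the imbalance arises within the unmodified RFF map, and the transition concerns the optimally tuned error.

**Techniques.** We borrow the use of hypercontractivity for kernel matrices from [7], the approximation argument from [16], and the head–tail decomposition from [19]. The leave-one-out variance bound follows [17, 18]. Lemma 3 combines the small-ball method [20] with sample compression [21].

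### 1.4 Organization of the Paper

All objects may depend on $n\to\infty$. We write $a\ll b$ if $a\le n^{-\epsilon}b$ for some fixed $\epsilon>0$ and all large $n$. The symbols $\lesssim$ and $\asymp$ hide constants, and $c,C$ denote positive constants. For functions of $\mathbf x$, norms and inner products are those of $L^2$ of the data distribution.

Section 2 states the general results. Section 3 determines the size of the gap, Section 4 discusses scope, and Section 5 concludes. All proofs are in the appendix.

## 2 Main Technical Results

We work in principal coordinates, which loses nothing because all the methods below are rotation equivariant. For a set or tuple $I$ of indices, write $s_I=\prod_{i\in I}s_i$, and similarly $g_I$ and $w_I$.

**Assumption 1.** The degree $\ell\ge1$ and the noise level $\tau\ge0$ are fixed, and the following hold.

1. The inputs are independent copies of $\mathbf x=\boldsymbol\Lambda^{1/2}\mathbf g$, where $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I_p)$, $\boldsymbol\Lambda=\operatorname{diag}(s_1,\dots,s_p)\succ0$, $\operatorname{tr}\boldsymbol\Lambda=1$ and $\|\boldsymbol\Lambda\|\ll1$.
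2. The target is $f(\mathbf x)=\sum_{S\subset[p],\,|S|=\ell}f_S\,g_S$, with $\sum_Sf_S^2=1$. For some $\kappa\ge n^{-O(1)}$, we have $\kappa\le s_S\le2\kappa$ whenever $f_S\neq0$.
3. The labels are $y_i=f(\mathbf x_i)+\varepsilon_i$, with independent centered noise of variance $\tau^2$.

For instance, $f$ may be a product of $\ell$ distinct normalized principal components. For independent $\mathbf w_1,\dots,\mathbf w_N\sim\mathcal N(\mathbf 0,\mathbf I_p)$, the *paired* map studied in [1] is
$$\psi(\mathbf x)=N^{-1/2}\big(\cos(\omega\mathbf w_t^{\sf T}\mathbf x),\ \sin(\omega\mathbf w_t^{\sf T}\mathbf x)\big)_{t\le N}.$$
We compare it with $\psi(\mathbf x)=\sqrt{2/N}\,(\cos(\omega\mathbf w_t^{\sf T}\mathbf x+b_t))_{t\le N}$. This is the *random phase* map if the $b_t$ are independent and uniform on $[-\pi,\pi]$, and the *Hartley* map if $b_t=-\pi/4$. All three have mean kernel $e^{-\omega^2\|\mathbf x-\mathbf x'\|^2/2}$.

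The predictor is $\hat f=\hat{\boldsymbol\beta}^{\sf T}\psi$, where $\hat{\boldsymbol\beta}$ minimizes $\sum_i(y_i-\boldsymbol\beta^{\sf T}\psi(\mathbf x_i))^2+\lambda\|\boldsymbol\beta\|^2$. Its excess test error, averaged over data, noise and features, is
$$E(N,\omega,\lambda)=\mathbb E\|\hat f-f\|^2.$$
The null predictor has error $1$. We write $E_\star^{\rm pair}$, $E_\star^{\rm phase}$ and $E_\star^{\rm Hart}$ for the infima over $N\ge1$ and $\omega,\lambda>0$. We write $E_\star^{\rm ker}$ for the infimum over $\omega,\lambda>0$ for exact Gaussian kernel ridge regression.

### 2.1 Sample Complexity

For $j\ge0$ and $t>0$, define the effective dimension in degree $j$ by
$$\mathcal D_j(t)=\sum_{I\in[p]^j}\min(1,s_I/t).$$
For $0<\omega\le1$, separate the degrees according to the parity of the target:
$$D_+(\omega)=\max_{j-\ell\ \rm even}\mathcal D_j\big(\kappa\omega^{2(\ell-j)}\big),\qquad D_-(\omega)=\max_{j-\ell\ \rm odd}\mathcal D_j\big(\kappa\omega^{2(\ell-j)}\big).$$
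Up to constants, the kernel gives the monomial $g_I$ of degree $j$ the weight $\omega^{2j}s_I$. So $D_\pm$ is a soft count of the monomials of each parity that outweigh the target. Set
$$n_{\rm pair}=\inf_{0<\omega\le1}D_+(\omega),\qquad n_{\rm ker}=\inf_{0<\omega\le1}\max\{D_+(\omega),D_-(\omega)\}.$$

**Theorem 1 (Sample complexity).** *Under Assumption 1, the following hold as $n\to\infty$.*

1. *$E_\star^{\rm pair}\to0$ if $n\gg n_{\rm pair}$, and $E_\star^{\rm pair}\to1$ if $n\ll n_{\rm pair}$.*
2. *$E_\star^{\rm ker}$ and $E_\star^{\rm Hart}$ tend to $0$ if $n\gg n_{\rm ker}$, and to $1$ if $n\ll n_{\rm ker}$.*
3. *Let $n\ll n_{\rm ker}$. With probability tending to one, the following holds simultaneously for all kernels $\int e^{-\omega^2\|\mathbf x-\mathbf x'\|^2/2}\nu(d\omega)$, with $\nu$ a probability measure on $(0,\infty)$. Every function $\hat f$ whose reproducing kernel norm is at most that of the minimum norm interpolant of the training set satisfies $\|\hat f-f\|^2\ge1-o(1)$.*
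4. *$n_{\rm pair}\le n_{\rm ker}\le p\,n_{\rm pair}$.*

*Proof.* See Section A of the appendix.

**Remark 1.** Item 3 includes the Laplace, Matérn and rational quadratic kernels. It covers every ridge $\lambda\ge0$, early stopping of gradient flow, and norm-penalized regression with any loss that is minimized by a perfect fit.

**Remark 2.** Since $\mathcal D_j(t)\le1/t$, taking $\omega=1$ gives
$$\mathcal D_\ell(\kappa)\le n_{\rm pair}\le n_{\rm ker}\le1/\kappa.\tag{2}$$
For isotropic data, both ends are of order $p^\ell$ and there is no gap, in agreement with [7]. For $\ell=2$, letting $\omega\to0$ gives $n_{\rm pair}=\mathcal D_2(\kappa)$.

### 2.2 Asymptotic Tuned Test Performance

We now take $n$ between the two thresholds, and $N$ proportional to $n$ as in [1]. One of the lower bounds requires that the effective dimensions do not stall at the value $n$.

**Assumption 2 (No plateau at $n$).** For every even $j$ and every $\epsilon>0$, there is $\eta>0$ such that, for large $n$ and all $t$, $\mathcal D_j(t)\le n^{1+\eta}$ implies $\mathcal D_j(n^\epsilon t)\le n^{1-\eta}$.

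**Theorem 2 (A phase transition at $N=n$).** *Let Assumption 1 hold, with $n_{\rm pair}\ll n\ll n_{\rm ker}$ and $N/n\to r\in(0,\infty)$. Put $E_N=\inf_{\omega,\lambda}E^{\rm pair}(N,\omega,\lambda)$.*

1. *If $r>1$, then $E_N\to1$.*
2. *If $r<1$ and $\tau=0$, then $E_N\to0$.*
3. *If $r<1$, $\ell=2$ and Assumption 2 holds, then*
$$E_N\to\min\Big\{1,\ \frac{\tau^2r}{1-r}\Big\}.$$
*The upper bound in item 3 does not need Assumption 2.*

*Proof.* See Section B of the appendix.

**Remark 3.** The model has $2N$ parameters, so its interpolation threshold is $r=1/2$. Tuning removes the double descent peak there. The over-parameterized phase then splits in two: for $1/2<r<1$ a noiseless target is learned, and for $r>1$ nothing is learned.

## 3 Size of the Gap and Practical Implications

Consider data near a $d$-dimensional subspace, with two weaker directions that carry the label and faint isotropic ambient noise. For an odd integer $k\ge3$, put $\zeta=d^{-(k-1)(k-2)/2}$ and
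$$\boldsymbol\Lambda\ \propto\ \operatorname{diag}\big(d^{-1}\mathbf I_d,\ \ \zeta d^{-1}\mathbf I_2,\ \ \zeta^2d^{-k}\mathbf I_{d^k}\big),\qquad f=g_{d+1}g_{d+2}.\tag{3}$$

**Theorem 3 (Polynomial separation).** *In the model (3), let $n=d^{\alpha+o(1)}$ with $\alpha>0$ fixed.*

1. *Assumption 1 holds, with $n_{\rm pair}\asymp d^2\asymp p^{2/k}$ and $n_{\rm ker}\asymp d^k\asymp p$. Assumption 2 holds if $\alpha$ is not an integer.*
2. *$E_\star^{\rm phase}\to1$ if $\alpha<1+k/2$. For $k=3$ this is sharp: $E_\star^{\rm phase}\to0$ if $\alpha>5/2$.*

*Proof.* See Section C of the appendix.

Since $k$ is arbitrary, the exponent of $p$ in Theorem 1 cannot be lowered, and no polynomial in $n_{\rm pair}$ bounds $n_{\rm ker}$. For $k=3$, the three variances in (3) are $d^{-1}$, $d^{-2}$ and $d^{-5}$, and the thresholds are as follows.

| Method, optimally tuned | Samples needed |
|---|---|
| Paired sine–cosine features | $d^{2}$ |
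| Random phase features | $d^{5/2}$ |
| Hartley features | $d^{3}$ |
| Gaussian kernel, or the best scale mixture | $d^{3}$ |

The order reflects how well each map separates the parities. The paired map separates them exactly, and the Hartley map not at all. A random phase feature is nearly even when its phase happens to be near zero, and in this example a fraction of order $d^{-1/2}$ of the features are close enough. So the width of an RFF model is a statistical parameter worth tuning, and maps with the same kernel are not interchangeable.

## 4 Additional Discussion and Results

### 4.1 A Gap with More Samples than Dimensions

The gap is not confined to $n\ll p$. Take $\boldsymbol\Lambda\propto\operatorname{diag}(d^{-1}\mathbf I_d,\,d^{-5/3}\mathbf I_3,\,d^{-5}\mathbf I_{d^3})$ and $f=g_{d+1}g_{d+2}g_{d+3}$, so that $\kappa\asymp d^{-5}$. Letting $\omega\to0$ gives $n_{\rm pair}\le\max\{p,\mathcal D_3(\kappa)\}\lesssim d^3$. On the other hand,
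$$\mathcal D_2(\kappa\omega^2)\gtrsim\min(d^4,d^3\omega^{-2}),\qquad\mathcal D_4(\kappa\omega^{-2})\gtrsim\min(d^4,d^5\omega^2).$$
Hence $n_{\rm pair}\lesssim p$ and $n_{\rm ker}\gtrsim p^{4/3}$.

### 4.2 Scope of the Results

The thresholds are sharp up to $n^{o(1)}$, for the data and targets of Assumption 1. The lower bounds concern radial kernels. They do not apply to kernels that are anisotropic or symmetrized by hand. We have not treated $r=1$, the limit with noise for $\ell\ge3$, or the exact random phase exponent for $k\ge5$. We make no claim about the size of the effect on real data.

## 5 Conclusion

At finite width, paired RFFs cap the number of degrees of freedom that each parity can consume. This cap can save a factor of up to $p$ in sample size over the best tuned Gaussian kernel, and the saving is lost abruptly once $N$ exceeds $n$. It would be interesting to know the largest possible saving for non-Gaussian data.

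## A Proof of Theorem 1

The facts (F1)–(F3) and Lemmas 1–6 used below are collected in Section D.

**Conventions.** "W.h.p." means with probability tending to one. "Overwhelming" probability means $1-O(n^{-A})$ for every $A$. Let $\sigma_+$ be whichever of $\cos,\sin$ has the parity of $\ell$, let $\sigma_-$ be the other, and define $\mathbf K_\pm$ accordingly. Put
$$\bar\omega=\min(\omega,1),\qquad\theta=\kappa\bar\omega^{2\ell},\qquad D_\pm=D_\pm(\bar\omega).$$
Fix an integer $L>\ell$ with $\|\boldsymbol\Lambda\|^L\le\min(\kappa,n^{-2})$. Then
$$\mathcal D_j(t)=1/t\qquad\text{for }j\ge L,\ t\ge\min(\kappa,n^{-2}).\tag{4}$$
In particular, the maxima defining $D_\pm$ are attained at some $j\le L+1$.

Let $\mathbf K_N=[\psi(\mathbf x_i)^{\sf T}\psi(\mathbf x_j)]_{ij}$, and let $\mathbf G_\pm$ be the $L^2$ Gram matrix of the $N$ functions $\sigma_\pm(\omega\mathbf w_t^{\sf T}\,\cdot\,)$. We have $\mathbf w_t^{\sf T}\mathbf x=\boldsymbol\xi_t^{\sf T}\mathbf g$, where $\boldsymbol\xi_t=\boldsymbol\Lambda^{1/2}\mathbf w_t$ has the law of $\mathbf x$. So *$\mathbf G_\pm$ is the matrix $\mathbf K_\pm$ evaluated at the points $\boldsymbol\xi_t$*, and Lemma 2 applies to both.

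To bound an infimum from below, we consider an arbitrary deterministic sequence of parameters. By passing to subsequences, we may assume that any case distinction is resolved in the same way for all $n$.

**Two obstructions.** Let $h(\mathbf w)=\mathbb E_{\mathbf x}[f(\mathbf x)e^{\mathrm i\omega\mathbf w^{\sf T}\mathbf x}]$. By Lemma 1, $\mathbb E|h|^2\lesssim\theta$. For the paired map, the $\sigma_-$ features are orthogonal to $f$ and to the $\sigma_+$ features. Projecting $f$ on the span of the features gives
$$\|\hat f-f\|^2\ge1-\frac{\sum_t|h(\mathbf w_t)|^2}{\lambda_{\min}(\mathbf G_+)}=1-\frac{O_P(N\theta)}{\lambda_{\min}(\mathbf G_+)}.\tag{5}$$
For the Hartley map, the same holds with $\mathbf G_++\mathbf G_-$ in place of $\mathbf G_+$.

For all three maps, $\|\hat{\boldsymbol\beta}\|^2\le\|\mathbf y\|^2/(\lambda_{\min}(\mathbf K_N)+\lambda)$ and $\|\mathbb E_{\mathbf x}f\psi\|^2\le\frac2N\sum_t|h(\mathbf w_t)|^2$. Hence
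$$\|\hat f-f\|^2\ge1-2\langle\hat f,f\rangle,\qquad\langle\hat f,f\rangle^2\le\frac{O_P(n\theta)}{\lambda_{\min}(\mathbf K_N)+\lambda}.\tag{6}$$
Since the error is nonnegative, lower bounds in probability carry over to its expectation.

**Lower bound for kernels.** Let $n\ll M\le\min(n_{\rm ker},n^2)$. By Lemma 2, w.h.p. $\mathbf K\succeq cM\theta\mathbf I$ for all $\omega$ at once. The kernel matrix of any mixture is then at least $cM(\int\theta\,d\nu)\mathbf I$. By the reproducing property,
$$\langle\hat f,f\rangle^2\le\|\hat f\|_{\mathcal H}^2\int\mathbb E|h|^2\,d\nu\lesssim\frac{\|\mathbf y\|^2}{M\int\theta\,d\nu}\int\theta\,d\nu=O_P(n/M).$$
This proves item 3 and the lower bound for $E_\star^{\rm ker}$.

**Lower bound for $N\gg n$.** Keep $n\ll n_{\rm ker}$ and the same $M$, and take any of the three maps. We claim that $\lambda_{\min}(\mathbf K_N)\ge c\lambda_{\min}(\mathbf K)$ w.h.p. The paired $\mathbf K_N$ dominates half of the Hartley $\mathbf K_N$ built from the same frequencies, so it suffices to treat the two unpaired maps.

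Choose $\epsilon>0$ with $N\gg n^{1+2L\epsilon}$. For $\omega\le n^{-\epsilon}$, the claim is Lemma 3(b), conditionally on the data. For $\omega>n^{-\epsilon}$, apply Lemma 2 with $j=L$ and $t=n^{-2}$, using (4). It gives $\lambda_{\min}(\mathbf K)\ge cn^{-2L\epsilon}$, and the claim follows from (F3) with $B=2n$. By (6),
$$n\ll n_{\rm ker}\ \text{ and }\ N\gg n\quad\Longrightarrow\quad\liminf E(N,\omega,\lambda)\ge1.\tag{7}$$

**Lower bound for the remaining widths.** For the paired map, let $n\ll m\ll M\le\min(n_{\rm pair},n^2)$. If $N\ge m$, use (7). If $N\le m$, then $D_+\ge M$ and Lemma 2 give $\mathbf G_+\succeq cM\theta\mathbf I$ w.h.p., and (5) applies. For the Hartley map, repeat the argument with $n_{\rm ker}$ and $\mathbf G_++\mathbf G_-$.

**Choice of the bandwidth.** Given $\omega_0\le1$ and $\epsilon>0$, put $\omega=\max(n^{-\epsilon}\omega_0,\sqrt\kappa)$. Then $n^{-O(1)}\le\omega\ll1$. Replacing $\omega_0$ by $n^{-\epsilon}\omega_0$ multiplies each term of $D_\pm$ by at most $n^{2\ell\epsilon}$. Raising it to $\sqrt\kappa$ does not increase the terms with $j\le\ell$, and leaves those with $j>\ell$ at most $\omega^2/\kappa=1$. Thus
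$$D_\pm(\omega)\le1+n^{2\ell\epsilon}D_\pm(\omega_0).$$

**Upper bound for the paired map.** For later use, let $N$ be any width with $n_{\rm pair}\ll N$ and $\limsup N/n<1$. Choose $\omega$ as above with $D_+\ll N$, and put $\lambda=\theta\sqrt{nD_+}$. Then
$$\theta D_+\ll\lambda\ll n\theta.$$
By Lemma 4 and (10), Lemma 5 applies to the $\sigma_+$ features. So the approximation error defined in (9) satisfies $\mathbb EA_\psi(\lambda/n)\ll1$.

Let $\mathcal V$ be spanned by the space $\mathcal V_+$ of Lemma 4 and by the Taylor polynomials, of a large fixed degree, of the $N$ features $\sigma_-(\omega\mathbf w_t^{\sf T}\,\cdot\,)$. Then $\dim\mathcal V\le N+o(n)$. By Lemma 4 and (F1), with overwhelming probability $\operatorname{dist}^2(\psi,\mathcal V)\ll\lambda$ and $\max_t\|\boldsymbol\xi_t\|\le2$. The exceptional event contributes $o(1)$ to the error, because always
$$|\hat f|\le\|\mathbf y\|\sqrt{2/\lambda}.\tag{8}$$
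Lemma 6 now shows that the bias tends to zero. If $n\gg n_{\rm pair}$, we may take $N=o(n)$, and then the variance tends to zero as well.

**Upper bound for the kernel and the Hartley map.** If $n\gg n_{\rm ker}$, choose $\omega$ as above with $D=\max(D_+,D_-)\ll n$. Apply Lemmas 4–6 with $\lambda=\theta\sqrt{nD}$ and $\mathcal V=\mathcal V_++\mathcal V_-$. This gives $E_\star^{\rm ker}\to0$. For fixed $n,\omega,\lambda$, the Hartley error tends to the kernel error as $N\to\infty$, by the law of large numbers and (8). So $E_\star^{\rm Hart}\le E_\star^{\rm ker}$. Letting $\lambda\to\infty$ shows that all the infima are at most $1$.

**Item 4.** Since $\omega^2s_i\le1$, we have $\mathcal D_j(\theta\omega^{-2j})\le p\,\mathcal D_{j-1}(\theta\omega^{-2(j-1)})$ for $j\ge1$. Also $\mathcal D_0\le1\le\mathcal D_\ell(\kappa)$. Hence $D_-\le pD_+$. ∎

## B Proof of Theorem 2

**Upper bounds.** For $r<1$, the construction in Section A has vanishing bias, which proves item 2.

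For $\ell=2$, take $\omega^2=\kappa$ in that construction, so that $D_+=n_{\rm pair}$. The mean square distance from $\sin(\omega\mathbf w_t^{\sf T}\mathbf x)$ to $\omega\mathbf w_t^{\sf T}\mathbf x$ is $O(\omega^6)$, and $\omega^6=\theta\ll\lambda$. So Taylor polynomials of degree one suffice in $\mathcal V$. The last part of Lemma 6 then gives $\limsup E_N\le\tau^2r/(1-r)$.

**Reduction for the lower bounds.** Choose $\epsilon>0$ with $M:=n^{1+3\epsilon}\le n_{\rm ker}$. For item 1, let $\eta=\epsilon$. For item 3, let $\eta\le\epsilon$ be given by Assumption 2 for all even $j\le L+1$.

If $D_+\ge n^{1+\eta}$, the error is at least $1-o(1)$ by (5) and Lemma 2. If $\lambda\ge n^{1+\eta}\theta$, the same holds by (6). So assume
$$D_+<n^{1+\eta},\qquad\lambda<n^{1+\eta}\theta.$$
Then $D_-\ge M$. Moreover, (2) and (4) give $D_+\ge\bar\omega^{2(L+1)}/\kappa\ge\bar\omega^{2(L+1)}M$, so $\omega\ll1$. Put $\mu=M\theta$. By Lemma 2, w.h.p. both $\mathbf K_-$ and $\mathbf G_-$ are at least $c\mu\mathbf I$.

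**The case $r>1$.** Lemma 3(b), applied to the $\sigma_-$ features alone, gives $\mathbf K_N\succeq c\mathbf K_-$ w.h.p. By (6), $\langle\hat f,f\rangle^2=O_P(n/M)$. This proves item 1.

**The case $r<1$, $\ell=2$.** Add a test point $\mathbf x_0$, and let $\mathbf a$ be the vector of (11). By (12), it suffices to show that $\liminf\mathbb E\|\mathbf a\|^2\ge1/(1-r)$.

Let $\mathbf S$ be the $(n+1)\times N$ matrix of sine features, with rows $\mathbf z_i^{\sf T}=N^{-1/2}(\sin(\omega\mathbf w_t^{\sf T}\mathbf x_i))_t$. Let $\mathbf P$ project onto the orthogonal complement of its columns. Apply Lemma 3(b) conditionally on the frequencies, with points $\boldsymbol\xi_t$ and Gaussian vectors $\mathbf g_i$. W.h.p.,
$$\sum_{i=1}^n\mathbf z_i\mathbf z_i^{\sf T}\succeq c\,\mathbf G_-\succeq c'\mu\mathbf I.$$
On this event, the Sherman–Morrison formula gives
$$1/P_{00}=1+\mathbf z_0^{\sf T}\Big(\sum_{i\ge1}\mathbf z_i\mathbf z_i^{\sf T}\Big)^{-1}\mathbf z_0\le1+C\,\mathbf z_0^{\sf T}\mathbf G_-^{-1}\mathbf z_0.$$
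The last quadratic form has conditional mean $1$, so $1/P_{00}=O_P(1)$. By exchangeability, $\mathbb EP_{00}=1-\mathbb E\operatorname{rank}\mathbf S/(n+1)\to1-r$.

Now use Assumption 2 and Lemma 4 with $n^\epsilon\kappa$ in place of $\kappa$. They give a deterministic space $\mathcal V$ of dimension $o(n)$ with
$$\mathbb E\operatorname{dist}^2\big(\cos(\omega\mathbf w^{\sf T}\,\cdot\,),\mathcal V\big)\lesssim n^{1+\epsilon}\theta=o(\mu).$$
Let $\boldsymbol\Delta$ be the matrix of the cosine features minus their projections on $\mathcal V$, evaluated at the $n+1$ points. Let $\boldsymbol\Pi\preceq\mathbf P$ project onto the vectors orthogonal both to the columns of $\mathbf S$ and to the evaluation vectors of $\mathcal V$. By exchangeability,
$$\mathbb E(P_{00}-\Pi_{00})\le\frac{\dim\mathcal V}{n+1}=o(1),\qquad\mathbb E\|\boldsymbol\Delta^{\sf T}\boldsymbol\Pi\mathbf e_0\|^2\le\frac{\mathbb E\|\boldsymbol\Delta\|_F^2}{n+1}=o(\mu).$$
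In particular $1/\Pi_{00}=O_P(1)$. Using $\boldsymbol\Pi\mathbf e_0/\Pi_{00}$ as a competitor in (11), we get
$$\|\mathbf S^{\sf T}\mathbf a\|^2\le\mathbf a^{\sf T}(\mathbf K_N+\lambda\mathbf I)\mathbf a\le\frac{\|\boldsymbol\Delta^{\sf T}\boldsymbol\Pi\mathbf e_0\|^2+\lambda}{\Pi_{00}^2}=o_P(\mu).$$
Since $\mathbf S^{\sf T}\mathbf S\succeq c'\mu\mathbf I$ w.h.p., it follows that $\|(\mathbf I-\mathbf P)\mathbf a\|=o_P(1)$. Therefore $1=a_0\le\sqrt{P_{00}}\,\|\mathbf a\|+o_P(1)$. By Cauchy–Schwarz,
$$\mathbb EP_{00}\cdot\mathbb E\|\mathbf a\|^2\ge\big(\mathbb E\sqrt{P_{00}}\,\|\mathbf a\|\big)^2\ge1-o(1),$$
which proves item 3. ∎

## C Proof of Theorem 3

The trace of the matrix in (3) is $1+o(1)$. So Assumption 1 holds with $\kappa\asymp\zeta^2d^{-2}$. Put $\omega_*=d^{-(k-2)/2}$, so that $\omega_*^{2k-2}=\zeta^2$.

**The thresholds.** Pairs of indices in the first two blocks contribute an amount of order $d^2$ to $\mathcal D_2(\kappa)$. All other pairs have total weight $O(\zeta^2)$ and contribute $O(\zeta^2/\kappa)=O(d^2)$. So $n_{\rm pair}\asymp d^2$.

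Letting $\omega\to0$ gives $n_{\rm ker}\le\max(p,n_{\rm pair})\lesssim d^k$. Conversely, the third block and the first block give, respectively,
$$\mathcal D_1(\kappa\omega^2)\gtrsim d^k\min\{1,(\omega_*/\omega)^2\},\qquad\mathcal D_k(\kappa\omega^{4-2k})\gtrsim d^k\min\{1,(\omega/\omega_*)^{2k-4}\}.$$
So $D_-(\omega)\gtrsim d^k$ for every $\omega$.

**Assumption 2.** Each $\mathcal D_j(t)$ is comparable to the maximum of finitely many terms $\min(d^a,u/t)$, with $a$ an integer. If $\alpha$ is not an integer, choose $\eta<\epsilon/4$ so small that no $d^a$ lies in $[n^{1-2\eta},n^{1+2\eta}]$ for large $n$. A term that is $O(n^{1+\eta})$ then has $d^a<n^{1-2\eta}$ or $u/t\lesssim n^{1+\eta}$. In both cases it is $O(n^{1-2\eta})$ at $n^\epsilon t$.

**Random phases: lower bound.** Let $n\ll m\ll d^{1+k/2}$. By (7), we may assume $N\le m$. Apply Lemma 2 with $M\asymp d^k$, taking $t=\zeta^2d^{-k}$ for $j=1,2$ and $t=d^{-k}$ for $j=k,k+1$. W.h.p.,
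$$\mathbf G_{\sin}\succeq\mu\mathbf I,\qquad\mathbf G_{\cos}\succeq\bar\omega^2\mu\mathbf I,\qquad\text{where }\mu=c\,\bar\omega^2(\zeta^2+\bar\omega^{2k-2}).$$
Even and odd functions are orthogonal. So the Gram matrix of the functions $\cos(\omega\mathbf w_t^{\sf T}\mathbf x+b_t)$ is at least $\mu\operatorname{diag}(\bar\omega^2\cos^2b_t+\sin^2b_t)$. The projection of $f$ on their span therefore has squared norm at most
$$\sum_{t\le N}\frac{|h(\mathbf w_t)|^2}{\mu\,(\bar\omega^2\cos^2b_t+\sin^2b_t)}.$$
Since $\mathbb E(\bar\omega^2\cos^2b+\sin^2b)^{-1}=1/\bar\omega$, this sum has mean at most
$$\frac{CN\theta}{\bar\omega\mu}\lesssim\frac N{d^2}\cdot\frac{\bar\omega}{1+(\bar\omega/\omega_*)^{2k-2}}\le\frac{N\omega_*}{d^2}=\frac N{d^{1+k/2}}\to0.$$

**Random phases: upper bound for $k=3$.** Take $d^{5/2}\ll N\ll n$, $\omega^2=1/d$ and $\lambda=\theta$. With overwhelming probability, at least $N'=\lfloor Nd^{-1/2}/4\rfloor\gg d^2$ phases satisfy $|b_t|\le d^{-1/2}$. Conditionally on this event, the first $N'$ such features $\phi_t=\cos(\omega\mathbf w_t^{\sf T}\,\cdot\,+b_t)$ are i.i.d., with $b_t$ uniform on that interval.

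Here $\kappa\asymp d^{-4}$. The terms of $D_+$ with $j\ge4$ are at most $\omega^4/\kappa$, so $D_+\lesssim d^2$. If $\kappa$ is replaced by $d\kappa$, then $D_-\lesssim d^2$ too. Indeed, the term $j=1$ is at most $d+2+\zeta^2/\kappa$, and the terms $j\ge3$ are at most $\omega^2/(d\kappa)$.

Apply Lemma 4 at these two levels and use $\sin^2b_t\le1/d$. This gives a space $\mathcal V$ with $\dim\mathcal V\lesssim d^2$ and $\mathbb E\operatorname{dist}^2(\phi_t,\mathcal V)\lesssim\theta d^2$. By (10), Lemma 5 applies to $\psi'=N'^{-1/2}(\phi_t)_t$. We have $A_\psi(\lambda/n)\le A_{\psi'}(\theta N/(nN'))$ and $N/(nN')\ll1$, so $\mathbb EA_\psi(\lambda/n)\ll1$.

Finally, apply Lemma 6 and (8) with the space spanned by the Taylor polynomials of all $N=o(n)$ features. Bias and variance both tend to zero. ∎

## D Several Useful Lemmas

We use three published results.

**(F1)** [22, Theorems 7 and 8]. Let $P$ be a nonzero polynomial of degree at most $j$ in a standard Gaussian vector of any dimension, with values in a Banach space. Then $\|P\|_{L^q}\le C_{j,q}\|P\|_{L^2}$ for every $q<\infty$, and $\mathbb P(\|P\|\le u\|P\|_{L^2})\le C_ju^{1/j}$.

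Consequently, for each $\epsilon>0$, $\|P\|\le n^\epsilon\|P\|_{L^2}$ with overwhelming probability. Also, the maximum of $n^{O(1)}$ copies of $\|P\|^2$ has mean at most $n^{o(1)}\mathbb E\|P\|^2$. Since $\operatorname{Var}\|\mathbf x\|^2\le2\|\boldsymbol\Lambda\|$, we get $1/2\le\|\mathbf x\|^2\le2$ with overwhelming probability.

**(F2)** [23, Theorem 5.48]. Let $Z_1,\dots,Z_m$ be i.i.d. random vectors with $H=\mathbb EZ\otimes Z$, and put $\delta^2=Cm^{-1}\log(2m)\,\mathbb E\max_i\|Z_i\|^2$. Then
$$\mathbb E\Big\|\frac1m\sum_iZ_i\otimes Z_i-H\Big\|\le\max(\|H\|^{1/2}\delta,\ \delta^2).$$
In particular, $\mathbb E\|\sum_iZ_i\otimes Z_i\|\lesssim m\|H\|+\log(2m)\,\mathbb E\max_i\|Z_i\|^2$. The bound is dimension-free, so it holds in separable Hilbert spaces.

**(F3)** [24, Theorem 1.1]. Let $\mathbf A_t$ be i.i.d. $n\times n$ matrices with $0\preceq\mathbf A_t\preceq B\mathbf I$, and let $\mu=\lambda_{\min}(\mathbb E\mathbf A_t)$. Then $\lambda_{\min}(\frac1N\sum_{t\le N}\mathbf A_t)\ge\mu/2$ with probability at least $1-ne^{-N\mu/(8B)}$.

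**Lemma 1 (Weight of the target).** *For all $\omega>0$, $\mathbb E|h(\mathbf w)|^2\lesssim\theta$.*

*Proof.* Gaussian integration gives $h(\mathbf w)=(\mathrm i\omega)^\ell e^{-\omega^2\mathbf w^{\sf T}\boldsymbol\Lambda\mathbf w/2}\sum_Sf_S\sqrt{s_S}\,w_S$. Cross terms vanish by symmetry, so
$$\mathbb E|h|^2\le2\kappa\,\omega^{2\ell}\prod_i(1+2\omega^2s_i)^{-1/2}.$$
For $s_i\le1/(2\ell)$, concavity gives $\log(1+2\omega^2s_i)\ge2\ell s_i\log(1+\omega^2/\ell)$. So the product is at most $(1+\omega^2/\ell)^{-\ell}$. ∎

**Lemma 2 (Smallest eigenvalues of $\mathbf K_{\cos}$ and $\mathbf K_{\sin}$).** *Fix $j\ge1$, let $\sigma\in\{\cos,\sin\}$ have the parity of $j$, and let $1\le m\ll M\le n^{O(1)}$. Form $\mathbf K_\sigma$ on $m$ independent copies of $\mathbf x$. W.h.p., for all $\omega>0$ and all $t$ with $\mathcal D_j(t)\ge M$,*
$$\mathbf K_\sigma\succeq c\,Mt\,\bar\omega^{2j}\,\mathbf I.$$
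*In particular, w.h.p. and for all $\omega$, $D_\pm\ge M$ implies $\mathbf K_\pm\succeq cM\theta\mathbf I$.*

*Proof.* It suffices to treat the largest admissible $t$, for which $\mathcal D_j(t)=M$. Put $a_I=\min(1,s_I/t)$. For every index $i$ and every $u>0$,
$$\min(1,s_iu)\le\min(1,\|\boldsymbol\Lambda\|u)\le\|\boldsymbol\Lambda\|\sum_{i'}\min(1,s_{i'}u),$$
because $\min(1,s_{i'}u)\ge(s_{i'}/\|\boldsymbol\Lambda\|)\min(1,\|\boldsymbol\Lambda\|u)$ and $\sum_{i'}s_{i'}=1$. So the tuples with a repeated index contribute $O(\|\boldsymbol\Lambda\|M)$ to $\sum_Ia_I=M$. The same holds for the tuples containing any given index.

Let $Y=(\sqrt{a_S}\,g_S)_{|S|=j}$. Then $\mathbb EY\otimes Y\preceq\mathbf I$, $\mathbb E\|Y\|^2=(1+o(1))M/j!$, and
$$\operatorname{Var}\|Y\|^2\le3^j\sum_{S\cap S'\ne\emptyset}a_Sa_{S'}\lesssim\|\boldsymbol\Lambda\|M^2.$$
By (F1), w.h.p. all diagonal entries of the Gram matrix of $Y_1,\dots,Y_m$ equal $(1+o(1))M/j!$.

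The off-diagonal part $\mathbf O$ is four times the average, over all $J\subset[m]$, of its $J\times J^c$ block. Fix $J$, and let $\mathbf B$ have columns $Y_i$, $i\notin J$. By (F1) and (F2), $\mathbb E\|\mathbf B\|^2\le n^{o(1)}M$. Given $\mathbf B$, the rows $\mathbf B^{\sf T}Y_i$ of the block are i.i.d., with second moment at most $\mathbf B^{\sf T}\mathbf B$. Also $\mathbb E\|\mathbf B^{\sf T}Y_i\|^2\le mM$. A second use of (F1) and (F2) gives $\mathbb E\|\mathbf O\|\le n^{o(1)}\sqrt{mM}=o(M)$.

Since $(\mathbf x^{\sf T}\mathbf x')^j=\sum_Is_Ig_Ig_I'$ and $s_S\ge ta_S$, we obtain w.h.p.
$$[(\mathbf x_i^{\sf T}\mathbf x_{i'})^j]_{ii'}\succeq j!\,t\,[\langle Y_i,Y_{i'}\rangle]_{ii'}\succeq\tfrac12Mt\,\mathbf I.$$
Let $\boldsymbol\Gamma$ be the Gram matrix of the unit vectors $\mathbf x_i/\|\mathbf x_i\|$. Its Hadamard power then satisfies $\boldsymbol\Gamma^{\circ j}\succeq cMt\mathbf I$. By Schur's product theorem, the same bound holds for $\boldsymbol\Gamma^{\circ l}$ for every $l\ge j$. Finally, with $u_i=\omega^2\|\mathbf x_i\|^2$,
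$$\mathbf K_\sigma=\sum_{l-j\ \rm even}\mathbf U_l\boldsymbol\Gamma^{\circ l}\mathbf U_l,\qquad\mathbf U_l=\operatorname{diag}\big(e^{-u_i}u_i^l/l!\big)^{1/2}.$$
The sum of $e^{-u}u^l/l!$ over $l=j,j+2,\dots$ is positive, behaves like $u^j/j!$ at zero, and tends to $1/2$ at infinity. So it is at least $c\min(1,u)^j$, which gives the first claim. For the second, take $t=\theta\bar\omega^{-2j}$ and $j\le L+1$. ∎

**Lemma 3 (Empirical second moments).** *Fix $\epsilon>0$. Let $\phi\in\mathbb R^m$ be a random vector with $\mathbf H=\mathbb E\phi\phi^{\sf T}$, of one of the following kinds.*

*(a) Its coordinates are linearly independent polynomials of bounded degree in a standard Gaussian vector.*

*(b) $\phi=(\cos(\omega\mathbf v_i^{\sf T}\mathbf w+b))_{i\le m}$, where $\mathbf w$ is standard Gaussian, $b$ is constant or uniform on $[-\pi,\pi]$, and the $\mathbf v_i$ are fixed with $\|\mathbf v_i\|\le2$. Moreover $\omega\le n^{-\epsilon}$, $m\le n^{O(1)}$ and $\mathbf H\succeq\theta\mathbf I$.*

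*For large $n$ and $M\ge(1+\epsilon)m$, independent copies satisfy $\sum_{t\le M}\phi_t\phi_t^{\sf T}\succeq cM\mathbf H$ with probability at least $1-e^{-M}$.*

*Proof.* Put $Z=\mathbf H^{-1/2}\phi$. We claim that for each $\eta>0$ there is $u>0$ such that $\mathbb P(|\mathbf a^{\sf T}Z|\le u)\le\eta$ for all unit $\mathbf a$ and large $n$. In case (a), this is (F1).

In case (b), the sum $\sum_ia_ie^{\mathrm i\omega\mathbf v_i^{\sf T}\mathbf w}$ differs from its Taylor polynomial of degree $j$ by $O(\sqrt m\,\omega^{j+1}\|\mathbf a\|)$ in $L^2$. For a large fixed $j$, this is $o(\sqrt\theta\|\mathbf a\|)=o((\mathbf a^{\sf T}\mathbf H\mathbf a)^{1/2})$. For constant $b$, the claim follows from (F1) and Markov's inequality. For uniform $b$, apply the same argument to the modulus of the sum, and note that $\mathbf a^{\sf T}\phi$ has the law of this modulus times an independent $\cos b$.

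For $J\subset[M]$ with $|J|\ge(M+m)/2$, consider the polytope
$$\{\mathbf a\in[-1,1]^m:\ |\mathbf a^{\sf T}Z_t|\le u\text{ for all }t\in J\}.$$
If it contains a unit vector, it has a vertex of norm at least $1$. A vertex is determined by $m$ of the at most $4M$ linear constraints. For a fixed choice of these constraints, the resulting point is independent of at least $(M-m)/2$ of the $Z_t$ with $t\in J$. If its norm is at least $1$, it satisfies each of their constraints with probability at most $\eta$.

So the probability that some such polytope contains a unit vector is at most $2^M\,2^{4M}\,\eta^{(M-m)/2}$. This is at most $e^{-M}$ for small $\eta$. Off this event, every unit $\mathbf a$ has $\sum_t(\mathbf a^{\sf T}Z_t)^2\ge u^2(M-m)/2$. ∎

**Lemma 4 (Head and tail).** *Let $\omega\ll1$. There are spaces $\mathcal V_\pm$ of polynomials of bounded degree, with $\dim\mathcal V_\pm\lesssim D_\pm$, such that for every fixed $q\ge1$ and large $n$,*
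$$\big\|\operatorname{dist}^2\big(\sigma_\pm(\omega\mathbf w^{\sf T}\,\cdot\,),\mathcal V_\pm\big)\big\|_{L^q(\mathbf w)}\le C_q\,\theta D_\pm.$$
*The same holds with $\kappa$ replaced by any larger number in $\theta$ and $D_\pm$.*

*Proof.* In terms of the orthonormal Hermite polynomials $H_\gamma$,
$$e^{\mathrm i\omega\mathbf w^{\sf T}\mathbf x}=e^{-\omega^2\mathbf w^{\sf T}\boldsymbol\Lambda\mathbf w/2}\sum_{\gamma\in\mathbb N^p}(\mathrm i\omega)^{|\gamma|}\sqrt{s^\gamma/\gamma!}\;w^\gamma H_\gamma(\mathbf g).$$
Let $\mathcal V_\pm$ be spanned by the $H_\gamma$ of the corresponding parity with $\omega^{2|\gamma|}s^\gamma>\theta$. These have degree less than $L$, and there are at most $LD_\pm$ of them.

Gaussian moment bounds give $\|w^{2\gamma}/\gamma!\|_{L^q}\le(2eq)^{|\gamma|}$. So the norm in the statement is at most $\theta\sum_j(2eq)^j\mathcal D_j(\theta\omega^{-2j})$, summed over $j$ of that parity. By (4) and $\omega\to0$, the terms with $j\ge L$ decay geometrically. ∎

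For a feature map $\psi$, let $T_\psi=\sum_t\psi_t\otimes\psi_t$, an operator on $L^2$, and define
$$A_\psi(\rho)=\min_{\boldsymbol\beta}\big\{\|f-\boldsymbol\beta^{\sf T}\psi\|^2+\rho\|\boldsymbol\beta\|^2\big\}=\rho\,\langle f,(T_\psi+\rho)^{-1}f\rangle\le1.\tag{9}$$
Write $\operatorname{dist}^2(\psi,\mathcal V)=\sum_t\operatorname{dist}^2(\psi_t,\mathcal V)$. For the exact kernel, $\psi$ is the paired map with the average over $t$ replaced by $\mathbb E_{\mathbf w}$.

Let $T_\pm$ be the second moment operator of the random function $\sigma_\pm(\omega\mathbf w^{\sf T}\,\cdot\,)$. For any $T=\mathbb E\phi\otimes\phi$ and any subspace $\mathcal V$, splitting the trace over $\mathcal V$ and $\mathcal V^\perp$ gives
$$\operatorname{tr}T(T+\theta)^{-1}\le\dim\mathcal V+\theta^{-1}\mathbb E\operatorname{dist}^2(\phi,\mathcal V).\tag{10}$$

**Lemma 5 (Approximation).** *Let $\omega\ll1$ and $\rho\ll\theta$. Then $A_\psi(\rho)\ll1$ for the exact kernel.*

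*Next, let $\psi=N^{-1/2}(\phi_t)_{t\le N}$, with i.i.d. $\phi_t=\cos(\omega\mathbf w_t^{\sf T}\,\cdot\,+b_t)$, where $b_t$ is constant or uniform on some $[-b_0,b_0]\subset[-1,1]$. Put $T=\mathbb E\phi\otimes\phi$. If $T\succeq T_+/2$ and $1+\operatorname{tr}T(T+\theta)^{-1}\ll N\le n$, then $\mathbb EA_\psi(\rho)\ll1$.*

*Proof.* The function $\chi(\mathbf w)=\omega^{-\ell}\sum_Sf_Ss_S^{-1/2}w_S$ satisfies $\mathbb E\chi^2\le1/\theta$ and
$$\mathbb E_{\mathbf w}\big[\chi(\mathbf w)\,\sigma_+(\omega\mathbf w^{\sf T}\mathbf x)\big]=\pm f(\mathbf x)\,e^{-\omega^2\|\mathbf x\|^2/2}.$$
Hence $\rho\langle f,(T_++\rho)^{-1}f\rangle\le C\omega^4+\rho/\theta\ll1$. This proves the first claim, since the kernel has $T_\psi=T_++T_-$.

For the second claim, $A_\psi$ is increasing in $\rho$. So we may take $\rho=n^{-\eta}\theta$, with $\eta$ so small that $Z_t=(T+\rho)^{-1/2}\phi_t$ has $\mathbb E\|Z_t\|^2\ll N$. Write $Z_t=Z_t'\cos b_t-Z_t''\sin b_t$, where $Z_t'$ is even and $Z_t''$ is odd in $\mathbf w_t$. Then
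$$\mathbb E\|Z_t\|^2=\mathbb E\cos^2b_t\;\mathbb E\|Z_t'\|^2+\mathbb E\sin^2b_t\;\mathbb E\|Z_t''\|^2,$$
and $\cos^2b_t$, $\sin^2b_t$ are at most a constant times their means. Both $Z_t'$ and $Z_t''$ are within $1/N$ in mean square of their Taylor polynomials in $\mathbf w_t$ of a large fixed degree. So (F1) gives $\mathbb E\max_t\|Z_t\|^2\le n^{o(1)}(1+\mathbb E\|Z_t\|^2)\ll N$.

By (F2) and Markov's inequality, $T_\psi+\rho\succeq(T+\rho)/2\succeq(T_++\rho)/4$ outside an event of probability $\ll1$. Conclude with (9). ∎

**Leave-one-out representation.** Add an independent test point $\mathbf x_0$, and form $\mathbf K_N$ on $\mathbf x_0,\dots,\mathbf x_n$. Put $\mathbf R=\lambda(\mathbf K_N+\lambda\mathbf I)^{-1}$ and
$$\mathbf a=\frac{\mathbf R\mathbf e_0}{R_{00}}=\underset{a_0=1}{\arg\min}\ \mathbf a^{\sf T}(\mathbf I+\mathbf K_N/\lambda)\mathbf a.\tag{11}$$
The minimum equals $1/R_{00}$, so $\|\mathbf a\|^2\le1/R_{00}\le1+2/\lambda$. Block inversion gives $\hat f(\mathbf x_0)=-\sum_{i\ge1}a_iy_i$. With $\mathbf f=(f(\mathbf x_i))_{0\le i\le n}$, the error splits into bias and variance as
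$$E=\mathbb E(\mathbf a^{\sf T}\mathbf f)^2+\tau^2\big(\mathbb E\|\mathbf a\|^2-1\big).\tag{12}$$

**Lemma 6 (Estimation).** *Let $\omega\ll1$ and $\lambda\ge n^{-O(1)}$. Let $\psi$ be the map of the exact kernel, or one of the three RFF maps with frozen phases and frequencies satisfying $\|\boldsymbol\xi_t\|\le2$. Suppose that a space $\mathcal V$ of polynomials of bounded degree satisfies $\limsup\dim\mathcal V/n<1$ and $\operatorname{dist}^2(\psi,\mathcal V)\ll\lambda$. Then*
$$\mathbb E(\mathbf a^{\sf T}\mathbf f)^2\le n^{o(1)}A_\psi(\lambda/n)+o(1).$$
*Suppose further that $\mathcal V$ is the sum of a space of dimension $o(n)$ and a space of linear functions of dimension at most $(r+o(1))n$, where $0\le r<1$. Then $\mathbb E\|\mathbf a\|^2\le1/(1-r)+o(1)$. The error terms depend only on the constants and rates in the hypotheses.*

*Proof.* Let $\psi^0$ be the Taylor polynomial of $\psi$, of a large fixed degree. By (F1), $\|\psi(\mathbf x)-\psi^0(\mathbf x)\|^2\le\lambda n^{-2}$, both in mean and with overwhelming probability. Let $U$ be $\psi^0$ minus its coordinatewise projection on $\mathcal V$. Then $\mathbb E\|U\|^2\le\lambda n^{-2\eta}$ for some $\eta\in(0,1)$.

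Enlarge $\mathcal V$ by the functions $\langle e,U\rangle$, for the top $\lceil n^{1-\eta}\rceil$ eigenvectors $e$ of $\mathbb EU\otimes U$. This adds $o(n)$ dimensions. The remaining part of $U$ is a polynomial map whose second moment has norm at most $\lambda n^{-1-\eta}$. By (F1) and (F2), the matrix of its values at the $n+1$ points has mean square operator norm $O(\lambda n^{-\eta})$.

Now apply (F1) to this matrix-valued polynomial. With overwhelming probability, the feature matrix is the sum of a matrix whose columns are evaluation vectors of $\mathcal V$ and a matrix $\boldsymbol\Delta$ with $\|\boldsymbol\Delta\|^2\le\lambda n^{-\eta/2}$.

Let $\boldsymbol\Pi$ project onto the orthogonal complement of the evaluation vectors of $\mathcal V$. Let $F_i$ be the vector of values at $\mathbf x_i$ of an orthonormal basis of $\mathcal V$. Use the competitor $\boldsymbol\Pi\mathbf e_0/\Pi_{00}$ in (11), followed by Lemma 3(a). On an event of overwhelming probability,
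$$\frac1{R_{00}}\le\frac{1+n^{-\eta/2}}{\Pi_{00}},\qquad\frac1{\Pi_{00}}=1+F_0^{\sf T}\Big(\sum_{i\ge1}F_iF_i^{\sf T}\Big)^{-1}F_0\le1+\frac Cn\|F_0\|^2.\tag{13}$$
By (F1), the last expression has bounded moments of all orders. The complementary event is negligible, since $1/R_{00}\le1+2/\lambda$.

It follows that $\mathbb E(\mathbf a^{\sf T}\mathbf f)^2=\mathbb E[(\mathbf R\mathbf f)_0^2/R_{00}^2]\le n^{o(1)}\mathbb E(\mathbf R\mathbf f)_0^2+o(1)$. By exchangeability and $\mathbf R^2\preceq\mathbf R$,
$$\mathbb E(\mathbf R\mathbf f)_0^2\le\frac{\mathbb E\,\mathbf f^{\sf T}\mathbf R\mathbf f}{n+1}=\frac1{n+1}\,\mathbb E\min_{\boldsymbol\beta}\Big\{\sum_{i=0}^n\big(f(\mathbf x_i)-\boldsymbol\beta^{\sf T}\psi(\mathbf x_i)\big)^2+\lambda\|\boldsymbol\beta\|^2\Big\}\le A_\psi(\lambda/n).$$
This proves the first claim.

For the second, let $\mathbf P\succeq\boldsymbol\Pi$ be the analogous projector for the linear functions alone. The data are Gaussian, so $\mathbf P$ is a uniformly distributed projector of rank at least $(1-r-o(1))n$. Hence $P_{00}\ge1-r-o_P(1)$. By exchangeability, $\mathbb E(P_{00}-\Pi_{00})=o(1)$, so $1/\Pi_{00}\le1/(1-r)+o_P(1)$. The bound (13) provides uniform integrability, and $\|\mathbf a\|^2\le1/R_{00}$ completes the proof. ∎
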